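# NEARLY OPTIMAL STOPPING OF UNPRECONDITIONED MINRES IN A HERMITIAN JACOBI–DAVIDSON STEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** During the inner iterations of the Jacobi–Davidson method, the eigenvalue residual typically follows the inner residual and then levels off. Hochstenbach and Notay derived a cheap estimate of the eigenvalue residual and proposed to stop when it signals this plateau. We ask whether the signal can be trusted, and whether it could safely be given earlier. We answer both questions for one outer step with a Hermitian matrix, a real shift and unpreconditioned MINRES, in exact arithmetic. First, when the signal occurs, the better of the last two iterates minimizes the estimate, up to a constant factor, among all corrections within a fixed radius, whatever solver produces them. The factor depends on no spectral gap, condition number or dimension, and the correction equation may be indefinite or singular. We determine the critical radius for this property. Second, if the norm of the SYMMLQ iterate replaces the norm of the correction, the guarantee is kept and no extra inner product is needed. Supplemented with a test on this norm, the criterion is nearly optimal on every individual problem: no rule that uses the same Krylov information and offers a somewhat stronger guarantee can ever stop earlier. Examples show that the guarantee fails with general preconditioners and for non-Hermitian matrices.

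**Key words.** eigenvalue, Jacobi–Davidson, inner iterations, stopping criterion, MINRES, SYMMLQ, instance optimality

**AMS subject classifications.** 65F15, 65F10

## 1. Introduction

The Jacobi–Davidson (JD) method of Sleijpen and Van der Vorst [19] computes selected solutions of $A\mathbf x=\lambda\mathbf x$. We take the $n\times n$ matrix $A$ to be Hermitian. Let $\mathbf u$ be the current approximate eigenvector, with $\|\mathbf u\|=1$, Rayleigh quotient $\theta=\mathbf u^*A\mathbf u$ and residual $\mathbf r=(A-\theta I)\mathbf u\neq0$. Let $\zeta$ be a real shift, for instance a target or $\theta$ itself. An outer step seeks a *correction*, that is, a vector $\mathbf t\perp\mathbf u$, by applying inner iterations to

$$(I-\mathbf u\mathbf u^*)(A-\zeta I)\,\mathbf t=-\mathbf r . \tag{1.1}$$

For a correction $\mathbf t$, let $g(\mathbf t)$ be its residual norm in (1.1), and set

$$s(\mathbf t)=\|\mathbf t\|,\qquad \beta(\mathbf t)=|\theta-\zeta+\mathbf r^*\mathbf t|,\qquad r_{\rm eig}(\mathbf t)=\min_\xi\frac{\|(A-\xi I)(\mathbf u+\mathbf t)\|}{\|\mathbf u+\mathbf t\|}.$$

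Hochstenbach and Notay [8], extending [15, 20], bounded $r_{\rm eig}$ from both sides in terms of $g$, $s$ and $\beta$. We use their estimate in the slightly simplified form

$$r_{\rm eig}\le\frac{G}{\sqrt{1+s^2}},\qquad\text{where}\quad G=g+\pi,\quad \pi=\frac{\beta s}{\sqrt{1+s^2}} . \tag{1.2}$$

Equality holds for an exact solution of (1.1). It holds within a factor $\sqrt2$ if the inner residual is orthogonal to $\mathbf t$, as with preconditioned conjugate gradients. In the experiments of [8], $\pi$ settles while $g$ keeps decreasing. The main clause of criterion (B) in [8] therefore stops the inner iterations when $g$ falls below $\tau\pi$. The threshold $\tau$ is called $\tau_3$ there, and has the default value 15.

Now, (1.2) is a statement about a single vector. To conclude that further work is useless, one has to know that no other correction is much better. This is not obvious. For an interior eigenvalue (1.1) is indefinite, and in a cluster it can be nearly singular, so that two corrections with small $g$ may have very different values of $\pi$. We therefore compare the computed correction with

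$$P(R)=\min\{\,G(\mathbf y):\ \mathbf y\perp\mathbf u,\ \|\mathbf y\|\le R\,\}, \tag{1.3}$$

which we call the *plateau* at radius $R$. The minimum is over all corrections that turn $\mathbf u$ by an angle of at most $\arctan R$, however they are obtained. One cannot put $r_{\rm eig}$ in place of $G$ here, since the minimum would vanish as soon as $\mathbf u+\mathbf y$ can be an eigenvector.

In this paper we consider unpreconditioned MINRES [17], started from zero, in exact arithmetic. Let $\tau,S>0$ be such that $D=1-\tau(\sqrt{1+S^2}-1)$ is positive. We prove the following.

1. *The test is safe* (Theorem 3.1). When $g\le\tau\pi$ first holds, the better of the last two iterates satisfies
$$r_{\rm eig}\le G\le\frac{\tau+3+2/\tau}{D}\;P\Big(\frac{\tau S}{\tau+2}\Big).$$
More generally, a bound by a multiple of $P(R)$, with a factor independent of the problem, holds if $\tau(\sqrt{1+R^2}-1)<1$. It fails if the reverse strict inequality holds.

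2. *A modified test is safe and is not late* (Theorem 3.2). Replace $s$ in the test by the norm of the SYMMLQ iterate, and stop also if this norm reaches $S$. The bound above remains valid. Moreover, consider any rule that sees only the Krylov information, returns a vector from the Krylov space, and guarantees $G\le\tau P(S)$. There is no problem on which it stops earlier. By contrast, the original test can take $n-1$ iterations where the modified one takes one.

Previous analyses of inexact inner solves for Hermitian problems, such as [18, 10, 11], address the outer convergence rate or the distance to the exact step. Their bounds involve the separation of the wanted eigenvalue. The recent work [9] studies the convergence rate of MINRES on a modified correction equation. Monotonicity of the MINRES iterate norms is known for definite systems [4], and until nonpositive curvature is met [13], but it compares the iterates only with each other. Comparisons with arbitrary vectors of small residual are familiar from regularization theory [6, 12], and bounds for a stopping rule in terms of the best choice in hindsight are known in statistics as oracle inequalities [1]. We are not aware of such a bound for JD, or of a lower bound on the exit time that holds problem by problem.

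As in [8], progress is measured on $\mathbf u+\mathbf t$. We do not study subspace acceleration or the convergence of the outer loop.

Section 2 contains a general theorem on Hermitian linear systems (§2.1), two auxiliary facts on MINRES and SYMMLQ (§2.2), and their application to JD (§2.3). The stopping criteria are stated and analyzed in §3. Section 4 gives examples that delimit the results, and §5 concludes.

## 2. Theoretical results

### 2.1. General theorem

Let $M$ be a Hermitian matrix and $\mathbf b\neq0$. Write $\mathcal K_k=\operatorname{span}\{\mathbf b,\dots,M^{k-1}\mathbf b\}$, with $\mathcal K_0=\{0\}$, and let $d$ be the largest dimension of these spaces. The MINRES residual norms are

$$g_k=\min_{\mathbf t\in\mathcal K_k}\|\mathbf b-M\mathbf t\| .$$

For $k<d$, $M$ is injective on $\mathcal K_k$ and $g_k>0$.

Our main tool says that any vector with a smaller residual than MINRES can be modified so as to satisfy the Galerkin conditions exactly. The price does not depend on the conditioning of these equations.

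**THEOREM 2.1.** *Let $1\le k\le d$ and $0\le\eta<1$. Let $\mathbf y$ be any vector such that $\delta=\|\mathbf b-M\mathbf y\|\le\eta\,g_{k-1}$. Then there is a vector $\mathbf w$ with*

$$\mathbf b-M\mathbf w\perp\mathcal K_k,\qquad \|\mathbf w\|\le\frac{\|\mathbf y\|}{(1-\eta)^2},\qquad |\mathbf b^*(\mathbf w-\mathbf y)|\le\frac{\delta\,\|\mathbf y\|}{(1-\eta)^2}. \tag{2.1}$$

*Proof.* Assume first that the compressions of $M$ to $\mathcal K_1,\dots,\mathcal K_k$ are nonsingular. For $0\le i\le k$, let $\mathbf x_i\in\mathcal K_i$ be the Galerkin iterate, defined by $\mathbf h_i=\mathbf b-M\mathbf x_i\perp\mathcal K_i$. The $\mathbf h_i$ are mutually orthogonal, $\mathbf h_0=\mathbf b$, and $\mathbf h_0,\dots,\mathbf h_i$ is a basis of $\mathcal K_{i+1}$ for $i<k$. Set $\omega_i=\|\mathbf h_i\|^{-2}$, except that $\omega_k=0$ if $\mathbf h_k=0$. Let

$$\mathbf p_i=\sum_{j=0}^i\omega_j\mathbf h_j\qquad(0\le i<k).$$

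We first derive two classical relations [2, 7]. For $i<k$, the residuals of the vectors in $\mathcal K_i$ are the affine combinations of $\mathbf h_0,\dots,\mathbf h_i$. Minimizing their norm gives

$$\|\mathbf p_i\|^2=\sum_{j=0}^i\omega_j=g_i^{-2}. \tag{2.2}$$

Next, let $\gamma_i=(\mathbf x_{i+1}-\mathbf x_i)^*\mathbf b$. Since $M$ is Hermitian, for $j\le i$ one has

$$(\mathbf x_{i+1}-\mathbf x_i)^*\mathbf h_j=\gamma_i-(\mathbf h_i-\mathbf h_{i+1})^*\mathbf x_j=\gamma_i .$$

Hence $(\mathbf x_{i+1}-\mathbf x_i)^*=\gamma_i\mathbf p_i^*$, and $\gamma_i\ne0$ because $\mathbf h_i\neq\mathbf h_{i+1}$. As $\mathbf p_i^*\mathbf b=1$, every vector $\mathbf v$ satisfies

$$\mathbf h_i^*\mathbf v-\mathbf h_{i+1}^*\mathbf v=\gamma_i\,\mathbf p_i^*M\mathbf v=\gamma_i\big(1-\mathbf p_i^*(\mathbf b-M\mathbf v)\big)\qquad(0\le i<k). \tag{2.3}$$

Now let $\mathbf f=\mathbf b-M\mathbf y$ and $y_i=\mathbf h_i^*\mathbf y$. By (2.2), $|\mathbf p_i^*\mathbf f|\le\delta/g_i\le\eta$ for $i<k$. Define

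$$a_{-1}=1,\qquad a_i=(1-\mathbf p_i^*\mathbf f)^{-1}\quad(0\le i<k),\qquad a_k=a_{k-1},$$

so that $|a_i|\le(1-\eta)^{-1}$. Define further, with empty sums equal to zero,

$$c_i=\sum_{j=i+1}^{k-1}(a_j-a_{j-1})\,y_j,\qquad w_i=a_iy_i+c_i,\qquad \mathbf w=\sum_{i=0}^k\omega_iw_i\mathbf h_i .$$

Then $\mathbf h_i^*\mathbf w=w_i$ for $0\le i\le k$; if $\mathbf h_k=0$, both sides vanish for $i=k$. By (2.3) with $\mathbf v=\mathbf y$,

$$w_i-w_{i+1}=a_i(y_i-y_{i+1})=\gamma_i\qquad(0\le i<k).$$

Thus (2.3) with $\mathbf v=\mathbf w$ yields $\mathbf p_i^*(\mathbf b-M\mathbf w)=0$ for $i<k$. These $\mathbf p_i$ span $\mathcal K_k$, which proves the first claim.

For $0\le j<k$ one has $a_j-a_{j-1}=a_ja_{j-1}\,\omega_j\mathbf h_j^*\mathbf f$. The Cauchy–Schwarz and Bessel inequalities therefore give

$$|c_i|\le\frac{1}{(1-\eta)^2}\sum_{j=0}^{k-1}\omega_j\,|\mathbf h_j^*\mathbf f|\,|\mathbf h_j^*\mathbf y|\le\frac{\delta\,\|\mathbf y\|}{(1-\eta)^2}\qquad(-1\le i\le k).$$

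Since $\mathbf b^*(\mathbf w-\mathbf y)=w_0-y_0=c_{-1}$, the third claim follows. The second follows from $c_k=0$ and (2.2):

$$\|\mathbf w\|\le\frac{\|\mathbf y\|}{1-\eta}+\frac1{g_{k-1}}\,\frac{\delta\,\|\mathbf y\|}{(1-\eta)^2}\le\frac{\|\mathbf y\|}{(1-\eta)^2}.$$

In the general case, replace $M$ by $M+\varepsilon I$. The Krylov spaces do not change, and the compressions are nonsingular for small $\varepsilon\ne0$. Both $\delta$ and $g_{k-1}$ are continuous at $\varepsilon=0$, the latter because $M$ is injective on $\mathcal K_{k-1}$. Apply the case already proved with their ratio in the role of $\eta$. The resulting vectors are bounded as $\varepsilon\to0$, and any limit point satisfies (2.1). ∎

### 2.2. MINRES and SYMMLQ

Let $\ell\in\{d-1,d\}$ be the largest $k\le d$ such that $M$ is injective on $\mathcal K_k$. For $0\le k\le\ell$ the MINRES iterate $\mathbf t_k\in\mathcal K_k$ is unique, and its residual $\mathbf f_k=\mathbf b-M\mathbf t_k$ is orthogonal to $M\mathcal K_k$. Since $M\mathcal K_\ell=M\mathcal K_d$, the vector $M\mathbf f_\ell\in\mathcal K_d$ is orthogonal to $\mathcal K_d$, and hence zero. Therefore

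$$g_\ell\le\|\mathbf b-M\mathbf y\|\qquad\text{for all }\mathbf y . \tag{2.4}$$

The SYMMLQ iterate [17] is the unique $\widehat{\mathbf t}_k\in M\mathcal K_k$ such that $\mathbf b-M\widehat{\mathbf t}_k\perp\mathcal K_k$. Both iterates are real polynomials in $M$ applied to $\mathbf b$. We write $s_k=\|\mathbf t_k\|$ and $\widehat s_k=\|\widehat{\mathbf t}_k\|$.

**LEMMA 2.2.** *Let $0\le k\le\ell$. Then $s_k\le\widehat s_k$. Moreover, every $\mathbf w$ with $\mathbf b-M\mathbf w\perp\mathcal K_k$ satisfies*

$$\widehat s_k\le\|\mathbf w\|,\qquad |\mathbf b^*(\mathbf w-\mathbf t_k)|\le g_k\sqrt{\|\mathbf w\|^2-\widehat s_k^{\,2}} . \tag{2.5}$$

*In particular, $\mathbf b^*\widehat{\mathbf t}_k=\mathbf b^*\mathbf t_k$.*

*Proof.* The vector $\mathbf w-\widehat{\mathbf t}_k$ is orthogonal to $M\mathcal K_k$, so its squared norm is $\|\mathbf w\|^2-\widehat s_k^{\,2}$. Since $\mathbf t_k^*M\mathbf w=\mathbf t_k^*\mathbf b$ is real,

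$$\mathbf b^*(\mathbf w-\mathbf t_k)=\mathbf f_k^*\mathbf w=\mathbf f_k^*(\mathbf w-\widehat{\mathbf t}_k),$$

which gives (2.5).

For the first claim, let $k\ge1$ and write $\mathbf f_k=\psi(M)\mathbf b$ with $\psi(\lambda)=\prod_{i=1}^k(1-\mu_i\lambda)$. The $\mu_i$ are the reciprocals of the harmonic Ritz values. They are real, possibly zero [16]. Let $m_1=\sum\mu_i$ and $m_2=\sum\mu_i^2$, and consider the polynomials

$$q(\lambda)=\frac{1-\psi(\lambda)}{\lambda},\qquad v(\lambda)=\frac{q(\lambda)-m_1\psi(\lambda)}{\lambda}.$$

They have degree less than $k$, with $q(0)=m_1$ and $v(0)=(m_1^2+m_2)/2$. One has $\mathbf t_k=q(M)\mathbf b$, and $\mathbf v=v(M)\mathbf b\in\mathcal K_k$ satisfies $M\mathbf v=\mathbf t_k-m_1\mathbf f_k$. From $\mathbf f_k\perp M\mathcal K_k$ and $\mathbf f_k^*\mathbf b=g_k^2$ we get $\mathbf f_k^*\mathbf t_k=m_1g_k^2$ and $\mathbf f_k^*\mathbf v=v(0)g_k^2$. Hence

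$$\|M\mathbf v\|^2=s_k^2-m_1^2g_k^2,\qquad \widehat{\mathbf t}_k^{\,*}M\mathbf v=\mathbf b^*\mathbf v=\mathbf t_k^*M\mathbf v+\mathbf f_k^*\mathbf v=s_k^2+\tfrac12(m_2-m_1^2)g_k^2 .$$

Therefore $0\le\|\widehat{\mathbf t}_k-M\mathbf v\|^2=\widehat s_k^{\,2}-s_k^2-m_2g_k^2$, and $m_2\ge0$. ∎

Both $\widehat s_k$ and $\mathbf b^*\mathbf t_k$ can be computed from scalars that MINRES already has. Let $\rho=\|\mathbf b\|$, and let $MV_k=V_{k+1}\overline T_k$ be the Lanczos relation. MINRES updates the triangular factor $U_k$ in a QR factorization of $\overline T_k$, together with a vector $\mathbf z_k$ such that $\mathbf t_k=V_kU_k^{-1}\mathbf z_k$. Since $\widehat{\mathbf t}_k=MV_k(U_k^TU_k)^{-1}\rho\,\mathbf e_1$,

$$\widehat s_k=\|\mathbf q_k\|,\qquad \mathbf b^*\mathbf t_k=\mathbf q_k^T\mathbf z_k,\qquad\text{where}\quad U_k^T\mathbf q_k=\rho\,\mathbf e_1 . \tag{2.6}$$

The matrix $U_k$ has three nonzero diagonals, and each iteration only appends one entry to $\mathbf q_k$ and $\mathbf z_k$. Thus (2.6) costs $O(1)$ scalar operations per iteration, and $\widehat{\mathbf t}_k$ is never formed.

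### 2.3. JD for Hermitian eigenproblems

From now on, $M$ is the restriction of $(I-\mathbf u\mathbf u^*)(A-\zeta I)$ to $\mathbf u^\perp$ and $\mathbf b=-\mathbf r$, so that (1.1) reads $M\mathbf t=\mathbf b$. The results of [8] rest on the identity

$$(A-\zeta I)(\mathbf u+\mathbf t)=(\theta-\zeta-\mathbf b^*\mathbf t)\,\mathbf u-(\mathbf b-M\mathbf t).$$

Projecting it onto the orthogonal complement of $\mathbf u+\mathbf t$ gives (1.2), because the projection of $\mathbf u$ has norm $s/\sqrt{1+s^2}$. We also use two statements from [8, Corollary 2.3]:

$$r_{\rm eig}\ge\frac{|g-\beta s|}{1+s^2},\qquad\text{and}\qquad r_{\rm eig}^2=\frac{g^2+\pi^2}{1+s^2}\quad\text{if }\ \mathbf b-M\mathbf t\perp\mathbf t . \tag{2.7}$$

To treat the original and the modified test together, let $\sigma_k$ be any numbers with $s_k\le\sigma_k\le\widehat s_k$, and set

$$\beta_k=\beta(\mathbf t_k),\qquad \pi_k=\frac{\beta_k\sigma_k}{\sqrt{1+\sigma_k^2}} .$$

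Then $r_{\rm eig}(\mathbf t_k)\le G(\mathbf t_k)\le g_k+\pi_k$. We shall need the elementary inequality

$$\frac{\sigma\sqrt{S^2-\sigma^2}}{\sqrt{1+\sigma^2}}\le\sqrt{1+S^2}-1\qquad(0\le\sigma\le S). \tag{2.8}$$

Indeed, with $X=1+\sigma^2$, the square of the left side is $2+S^2-X-(1+S^2)/X$. This is largest for $X=\sqrt{1+S^2}$, where equality holds in (2.8).

**COROLLARY 2.3 (comparison with an arbitrary correction).** *Let $A$ be Hermitian and $\zeta$ real. Let $1\le k\le\ell$, $0<\eta<1$ and $S>0$. If a correction $\mathbf y$ satisfies $g(\mathbf y)\le\eta\,g_{k-1}$ and $\|\mathbf y\|<(1-\eta)^2S$, then $\widehat s_k<S$ and*

$$\pi_k\le\frac{\pi(\mathbf y)}{(1-\eta)^2}+S\,g(\mathbf y)+\big(\sqrt{1+S^2}-1\big)\,g_k . \tag{2.9}$$

*Proof.* Take $\mathbf w$ from Theorem 2.1. By (2.1) and (2.5), $\sigma_k\le\widehat s_k\le\|\mathbf w\|\le\|\mathbf y\|/(1-\eta)^2<S$, and

$$\beta_k\le\beta(\mathbf y)+|\mathbf b^*(\mathbf w-\mathbf y)|+|\mathbf b^*(\mathbf w-\mathbf t_k)|\le\beta(\mathbf y)+S\,g(\mathbf y)+g_k\sqrt{S^2-\sigma_k^2}.$$

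Multiply by $\sigma_k/\sqrt{1+\sigma_k^2}$. For the first term, this factor is at most $(1-\eta)^{-2}\|\mathbf y\|/\sqrt{1+\|\mathbf y\|^2}$. For the second, it is at most 1. For the third, use (2.8). ∎

The comparison with the exact step takes a particularly simple form.

**COROLLARY 2.4 (comparison with the exact step).** *Let $A$ be Hermitian and $\zeta$ real, and suppose that (1.1) has a solution $\mathbf t_*$. Then all unpreconditioned MINRES iterates satisfy*

$$r_{\rm eig}(\mathbf t_k)\le\sqrt{1+\|\mathbf t_*\|^2}\;\big(g_k+r_{\rm eig}(\mathbf t_*)\big).$$

*Proof.* Let $S=\|\mathbf t_*\|$. Using (2.5) with $\mathbf w=\mathbf t_*$, and then (2.8), gives $\pi_k\le\pi(\mathbf t_*)+(\sqrt{1+S^2}-1)g_k$. Add $g_k$, and note that $\pi(\mathbf t_*)=\sqrt{1+S^2}\,r_{\rm eig}(\mathbf t_*)$ by (2.7). ∎

## 3. Stopping criteria for JD

We first state the strategy and then justify it. It has two parameters, a threshold $\tau>0$ and a length $S>0$.

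$$\textbf{Exit if}\quad g_k\le\tau\,\pi_k . \tag{P}$$

$$\textbf{Exit if}\quad \sigma_k\ge S . \tag{L}$$

Let $k_*$ be the first index at which (P) or (L) holds, and $k_*=\ell$ if there is none. Neither test holds for $k=0$. Among $\mathbf t_{k_*-1}$ and $\mathbf t_{k_*}$, return the iterate $\mathbf t_{\rm out}$ with the smaller value of $g_k+\pi_k$. If $\ell=0$, return $\mathbf t_0$.

With $\sigma_k=s_k$, (P) is the main clause of criterion (B) in [8]. It is evaluated here with the current values of $s$ and $\beta$, whereas [8] computes them only twice in order to save work. We propose $\sigma_k=\widehat s_k$. By Lemma 2.2 this can only advance the exit, and by (2.6) the current values are then essentially free.

**THEOREM 3.1 (the exit is safe).** *Let $A$ be Hermitian and $\zeta$ real, and apply unpreconditioned MINRES to (1.1), starting from zero. Let $s_k\le\sigma_k\le\widehat s_k$ for all $k$, and assume*

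$$D=1-\tau\big(\sqrt{1+S^2}-1\big)>0 .$$

*Then, for every $\eta\in(0,1)$ and every correction $\mathbf y$ with $\|\mathbf y\|<(1-\eta)^2S$,*

$$r_{\rm eig}(\mathbf t_{\rm out})\le G(\mathbf t_{\rm out})\le\frac{1+\tau}{D}\,\max\Big\{\frac1{\tau\eta},\frac1{(1-\eta)^2}\Big\}\;G(\mathbf y). \tag{3.1}$$

*In particular,*

$$G(\mathbf t_{\rm out})\le\frac{\tau+3+2/\tau}{D}\;P\Big(\frac{\tau S}{\tau+2}\Big). \tag{3.2}$$

*The same bounds hold if test (L) is omitted.*

*Proof.* Let $\chi$ denote the maximum in (3.1). Its first argument is at least $1+1/\tau$ when $\eta\le1/(1+\tau)$, and its second is so otherwise. Together with $D>0$, this gives

$$\chi\ge1+1/\tau>\sqrt{1+S^2}>S . \tag{3.3}$$

Write $k=k_*$ and $\delta=g(\mathbf y)\le G(\mathbf y)$. It suffices to bound $g_j+\pi_j$ for $j=k-1$ or for $j=k$. Note that $D\le1$, and that $g_j+\pi_j<(1+1/\tau)g_j$ whenever (P) fails at $j$.

If no test is ever met, then $k=\ell$, and (2.4) gives $g_k+\pi_k<(1+1/\tau)\delta\le\chi\,G(\mathbf y)$.

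Otherwise $k\ge1$, and (P) fails at $k-1$. If $\delta>\eta\,g_{k-1}$, then

$$g_{k-1}+\pi_{k-1}<\frac{1+\tau}{\tau\eta}\,\delta\le(1+\tau)\,\chi\,G(\mathbf y).$$

If $\delta\le\eta\,g_{k-1}$, Corollary 2.3 applies. It shows that $\sigma_k<S$, so the test met at $k$ is (P). By (2.9) and (3.3),

$$\pi_k\le\chi\,G(\mathbf y)+\big(\sqrt{1+S^2}-1\big)\,\tau\,\pi_k ,$$

that is, $D\pi_k\le\chi\,G(\mathbf y)$. Since $g_k+\pi_k\le(1+\tau)\pi_k$, (3.1) follows.

For (3.2), take $\eta=1/(\tau+2)$. Then $(1-\eta)^{-2}<1+2/\tau=1/(\tau\eta)$. Hence $\chi=1+2/\tau$, and every $\mathbf y$ with $\|\mathbf y\|\le\tau S/(\tau+2)$ is admissible. ∎

If $\mathbf y$ is an exact solution of (1.1), or a conjugate gradient iterate for any preconditioner, then (2.7) gives $G(\mathbf y)\le\sqrt{2(1+\|\mathbf y\|^2)}\;r_{\rm eig}(\mathbf y)$. For these competitors, (3.1) thus compares true eigenvalue residuals.

Suppose next that

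$$\tau\big(\sqrt{1+R^2}-1\big)<1 . \tag{3.4}$$

Choosing $S$ slightly larger than $R$ and $\eta$ small, we obtain $G(\mathbf t_{\rm out})\le C\,P(R)$, where $C$ depends only on $\tau$ and $R$. For the angle $\varphi=\arctan R$, condition (3.4) reads $\cos\varphi>\tau/(1+\tau)$. The default $\tau=15$ of [8] is thus safe against corrections of up to about $20^\circ$. Example 1 below shows that the constant 1 in (3.4) cannot be increased.

We now turn to the exit time. After $k$ inner iterations, $A$ has been applied only to vectors in $\operatorname{span}\{\mathbf u\}+\mathcal K_k$. The next theorem shows that, before $k_*$, this information never excludes a large gain at the very next iteration. Its proof combines two classical devices: the adversary argument of information-based complexity [14], and the modification of the last diagonal entry of a Jacobi matrix [5].

**THEOREM 3.2 (the exit is not late).** *Let $A$ be Hermitian and $\zeta$ real, and apply unpreconditioned MINRES to (1.1), starting from zero. Let $\tau,S>0$, and let $k_*$ be defined by (P) and (L) with $\sigma_k=\widehat s_k$. For each $k<k_*$ there is a Hermitian $n\times n$ matrix $A'$ with the following properties, where primes denote quantities associated with $A'$, $\mathbf u$ and $\zeta$.*

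*(i) $A'$ agrees with $A$ on $\operatorname{span}\{\mathbf u\}+\mathcal K_k$.*

*(ii) The next MINRES iterate $\mathbf w=\mathbf t'_{k+1}$ solves the correction equation for $A'$ exactly, and $\|\mathbf w\|<S$.*

*(iii) Every $\mathbf y\in\mathcal K_k$ satisfies $G'(\mathbf y)>\tau\,G'(\mathbf w)\ge\tau\,P'(S)$.*

*(iv) If $\tau>\sqrt{1+S^2}$, then for all $j\le k$,*

$$r'_{\rm eig}(\mathbf t_j)>\frac{\tau-\sqrt{1+S^2}}{1+S^2}\;r'_{\rm eig}(\mathbf w).$$

*Proof.* Since $k<k_*\le d$, the space $\mathcal K_{k+1}$ has dimension $k+1$ and $g_k>0$. The vectors $\widehat{\mathbf t}_k$ and $\mathbf f_k$ belong to $\mathcal K_{k+1}$ and have real coordinates in the Lanczos basis $V_{k+1}$. They do not both belong to $\mathcal K_k$, since otherwise

$$g_k^2=\mathbf f_k^*\mathbf b=\mathbf f_k^*M\widehat{\mathbf t}_k=0 .$$

Hence $\mathbf w=\widehat{\mathbf t}_k+\varepsilon\mathbf f_k$ lies outside $\mathcal K_k$ for all real $\varepsilon$, with at most one exception. Also, $\mathbf b-M\mathbf w\perp\mathcal K_k$, because $M\mathbf f_k\perp\mathcal K_k$.

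By Lemma 2.2, $\pi(\widehat{\mathbf t}_k)=\pi_k$. As both tests fail at $k$, we may fix a small $\varepsilon$ such that

$$\mathbf w\notin\mathcal K_k,\qquad\|\mathbf w\|<S,\qquad\tau\,\pi(\mathbf w)<g_k . \tag{3.5}$$

Write $\mathbf w=V_{k+1}\mathbf c$ and $T=V_{k+1}^*MV_{k+1}$. The first $k$ equations of $T\mathbf c=\rho\,\mathbf e_1$ hold, and the last entry of $\mathbf c$ is nonzero. A real change of the last diagonal entry of $T$ therefore produces a matrix $T'$ with $T'\mathbf c=\rho\,\mathbf e_1$. A null vector of $T'$ would be orthogonal to $\mathbf e_1$, which is impossible for an unreduced tridiagonal matrix. So $T'$ is nonsingular.

Let $M'$ act as $V_{k+1}T'V_{k+1}^*$ on $\mathcal K_{k+1}$, and as the identity on the orthogonal complement of $\mathcal K_{k+1}$ in $\mathbf u^\perp$. Then $M'=M$ on $\mathcal K_k$, and $M'\mathbf w=\mathbf b$. Extend $M'-M$ by zero on $\mathbf u$, and set $A'=A+(M'-M)$. This gives (i) and (ii).

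The function $\pi$ is the same for $A$ and $A'$. Hence $G'(\mathbf w)=\pi(\mathbf w)<g_k/\tau$ by (3.5), while $G'(\mathbf y)\ge g_k$ for $\mathbf y\in\mathcal K_k$. This is (iii).

Finally, let $j\le k$. Both tests fail at $j$, so that $s_j<S$ and $\beta_js_j\le\pi_j\sqrt{1+S^2}<g_j\sqrt{1+S^2}/\tau$. Insert this in the lower bound of (2.7), and use $g_j\ge g_k>\tau\,r'_{\rm eig}(\mathbf w)$, to obtain (iv). ∎

By a *stopping rule* we mean any deterministic procedure that, after $k$ iterations, either continues or returns a vector of $\mathcal K_k$. Its decision may depend on $\mathbf u$, on $\zeta$, and on the action of $A$ on $\operatorname{span}\{\mathbf u\}+\mathcal K_k$. Its computing cost is unrestricted.

**COROLLARY 3.3 (near optimality on every problem).** *Suppose that a stopping rule returns a correction with $G\le\tau P(S)$ for all Hermitian matrices of order $n$. Then on no such problem does it stop before the index $k_*$ defined by (P) and (L) with $\sigma_k=\widehat s_k$.*

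*Proof.* If it stopped at $k<k_*$ for $A$, it would return the same vector for the matrix $A'$ of Theorem 3.2. This contradicts (iii). ∎

This is a form of instance optimality [3]. No factor is lost in the iteration count. The loss is in the guarantee, which is (3.2) instead of $G\le\tau P(S)$.

For example, let $\tau=15$ and $S=0.1$. At the exit, no correction of length up to $0.088$ can improve $G$ by a factor of 20. At every earlier iteration, the data are compatible with the next iterate being shorter than $0.1$ and improving $G$ by a factor above 15, and the true eigenvalue residual by a factor above 13.8.

One may wish to delay the exit, for instance until $g_k<\tau_1\|\mathbf r\|$ for some $\tau_1<1$, as is done in [8] against outer stagnation. Theorem 3.1 then remains valid, provided that the iterate with the smallest $g_k+\pi_k$ is kept.

## 4. Examples

The following examples can be checked by hand. In each of them

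$$A=\begin{pmatrix}\theta&-\mathbf b^T\\-\mathbf b&M\end{pmatrix},\qquad\mathbf u=\begin{pmatrix}1\\\mathbf 0\end{pmatrix},\qquad\zeta=0,$$

and corrections are written without their leading zero.

**Example 1 (the radius in (3.4) is critical).** Suppose that $\tau(\sqrt{1+R^2}-1)>1$. Define $s,\alpha>0$ by $1+s^2=\sqrt{1+R^2}$ and $s^2+\alpha^2=R^2$. Let $\theta=0$, so that $\zeta$ is the Rayleigh quotient, and let

$$M=\frac1s\begin{pmatrix}0&\rho&0\\\rho&-\alpha/s&1\\0&1&-s/\alpha\end{pmatrix},\qquad\mathbf b=\rho\,\mathbf e_1 .$$

The exact correction $(0,s,\alpha)^T$ has length $R$ and $\beta=0$. Hence $P(R)=0$. The second MINRES iterate and its residual are

$$\mathbf t_2=\frac{\rho^2}{1+\rho^2}\,(\alpha/\rho,\ s,\ 0)^T,\qquad\mathbf f_2=\frac{\rho}{1+\rho^2}\,(1,\ 0,\ -\rho)^T .$$

Thus $g_2<1$, whereas $\pi(\mathbf t_2)\to\alpha s/\sqrt{1+s^2}=\sqrt{1+R^2}-1>1/\tau$ as $\rho\to\infty$. For large $\rho$ we get $k_*\le2$, for any $S$ and any admissible $\sigma_k$. The last entry of $\mathbf u+\mathbf t_{\rm out}$ is then zero, so this vector is not an eigenvector of the unreduced tridiagonal matrix $A$. Hence $r_{\rm eig}(\mathbf t_{\rm out})>0=P(R)$.

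**Example 2 (the original test can be arbitrarily late).** Let $M$ be symmetric tridiagonal of order $2N=n-1$, with zero diagonal and off-diagonal entries $1,5,1,5,\dots,1$. Let $\theta=2/\tau$ and $\mathbf b=\rho\,\mathbf e_1$, with $0<\rho\le\min(1,S)$.

Since $M$ exchanges odd and even coordinates, for $k<2N$ the iterate $\mathbf t_k$ is a combination of $\mathbf e_2,\mathbf e_4,\dots,\mathbf e_{2N-2}$. From $M\mathbf e_{2j}=\mathbf e_{2j-1}+5\mathbf e_{2j+1}$ we obtain $4s_k\le\|M\mathbf t_k\|\le\rho$. The first entry of the residual then shows that $g_k\ge3\rho/4$. On the other hand, $\beta_k=2/\tau$, so $\tau\pi(\mathbf t_k)\le\rho/2$.

With $\sigma_k=s_k$ one therefore has $k_*=n-1$. The three criteria of [8] are not met earlier either, since by default each of them requires $g_k<10^{-1/2}\rho$. In contrast, $\widehat s_1=g_1=\rho$. With $\sigma_k=\widehat s_k$ we get $\tau\pi_1=2\rho/\sqrt{1+\rho^2}>g_1$, and so $k_*=1$.

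**Example 3 (the last iterate, and preconditioning).** Let $\theta=1$, $M=\operatorname{diag}(\varepsilon^{-2},\varepsilon)$ and $\mathbf b=(1,\varepsilon)^T$, with $\varepsilon\to0^+$. The correction $(\varepsilon^2,0)^T$ shows that $P(R)\le\varepsilon+\varepsilon^2$ for any fixed $R>0$ and small $\varepsilon$.

One has $g_1\sim\varepsilon$, $\widehat s_1\sim\varepsilon^2$ and $\beta_1\to1$, so that $k_*=2$. But $\mathbf t_2=(\varepsilon^2,1)^T$ has $r_{\rm eig}\to1/2$. It is thus necessary to keep the last two iterates in Theorem 3.1.

If $M$ itself is used as preconditioner, the only iterates are $0$ and $(\varepsilon^2,1)^T$. Their eigenvalue residuals tend to $1$ and $1/2$. Hence no way of stopping preconditioned MINRES satisfies a bound like (3.2) for all positive definite preconditioners.

**Example 4 (non-Hermitian matrices).** Let $\theta=0$, $\mathbf b=\mathbf e_1$ and

$$M=\begin{pmatrix}1&1/\varepsilon\\0&1\end{pmatrix}.$$

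The correction $\varepsilon\mathbf e_2$ has $g=\varepsilon$ and $\beta=0$, so $P(R)\le\varepsilon$ for $0<\varepsilon\le R$. The only GMRES iterates are $0$ and $\mathbf e_1$, with eigenvalue residuals $1$ and $1/2$. Thus Theorem 3.1 does not extend to GMRES for general matrices.

## 5. Conclusions

We have studied one Hermitian JD step with a real shift and unpreconditioned MINRES, in exact arithmetic. In this setting, the plateau test of Hochstenbach and Notay, evaluated with current values, certifies that no correction within a fixed radius can improve the residual estimate by more than a constant factor. The constant is independent of the spectrum, and the critical radius is given by (3.4).

The original test may deliver this certificate much later than necessary. The remedy is to use the norm of the SYMMLQ iterate, which MINRES can update with a few scalar operations. The resulting strategy never stops later than a rule that has the same information and guarantees $G\le\tau P(S)$.

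Examples 3 and 4 show that any extension to preconditioned or non-Hermitian iterations needs further assumptions. The effect of rounding errors on (2.6) is not covered by our analysis, and neither is the effect of the new criterion on the total cost of a subspace-accelerated code.
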